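# High-dimensional Longitudinal Inference Beyond Square-Root Sparsity via Indefinite Working Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

De-sparsified estimators for longitudinal data inherit a square-root sparsity condition from the theory for independent observations. We show that repeated measurements can relax this condition, and we find the sharp thresholds that replace it. The setting is a Gaussian linear model with $n$ clusters of size $K\le\sqrt n$ and unknown, well-conditioned covariances. The exposure has an $s$-sparse, time-constant regression on $p$ controls. The bound $s$ is known and satisfies $s\log p=o(N)$, where $N=nK$. Lower bounds also assume $8\le s\le p^{1/2-\nu}$.

No uniformly valid confidence interval has length of smaller order than $N^{-1/2}+(s\log p/N)^{3/2}$ at any interior parameter. We construct one uniformly valid interval that attains this length when some working matrix annihilates the controls but not the exposure. When $K$ is at least $\log^3p$ and $(n\log^3p)^{1/5}$, it attains this length at every control design, for most random perturbations of the exposure covariance. The sparsity threshold is then $s\log p\asymp N^{2/3}$ instead of $N^{1/2}$. The interval uses exhaustive search, and a low-degree lower bound suggests that polynomial time does not suffice. For fixed $K$ and a known linear temporal structure of the controls, we derive the exact efficiency bound beyond square-root sparsity and attain it in polynomial time whenever it is finite.

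## 1 Introduction

Confidence intervals for one coefficient of a sparse regression are well understood for independent observations. They have been carried over to longitudinal data through the generalized estimating equations (GEE) of Liang and Zeger (1986). Huey (2025) does this with a de-sparsified Dantzig selector, and establishes efficiency for Gaussian outcomes when the working correlation is correct. That theory fixes the cluster size $K$ and assumes $s\log p=o(\sqrt n)$. The paper points to results for independent data as evidence that this condition is necessary, and asks which rates are required when $K$ grows.

We take up both questions in a Gaussian linear model. The bias of a de-sparsified GEE is the inner product of its working matrix with a $K\times K$ temporal cross-covariance of the controls. Its signal is the inner product of the same matrix with the residual covariance of the exposure. When $K=1$ these cannot be separated. When $K\ge2$, an indefinite working matrix can keep the signal and cancel the bias. For long clusters, approximate cancellation is typically possible whatever the temporal structure of the controls.

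### 1.1 Related Work

Neykov et al. (2018), Fang et al. (2020), Xia and Shojaie (2022) and Huey (2025) develop high-dimensional inference from estimating equations, under sparsity of at most square-root order. Janková and van de Geer (2018) give efficiency bounds in that regime.

For independent data with unknown Gaussian design, Cai and Guo (2017) show that the optimal interval length is $n^{-1/2}+s\log p/n$. Javanmard and Montanari (2018) and Bellec and Zhang (2022) go beyond square-root sparsity when the full design covariance is known, or when the relevant precision column is itself very sparse. We assume neither. Mackey et al. (2018) reach sparsity of order $n^{2/3}/\log p$ with second-order orthogonal moments. They need a non-Gaussian exposure residual, and they prove that such moments do not exist in their Gaussian setting. All variables here are Gaussian.

Several of our ingredients have precedents.

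- Differencing second moments to remove a stable confounder is identification through heteroskedasticity (Rigobon, 2003; Lewbel, 2012; Rothenhäusler et al., 2019). Our simplest working matrices are instances of that idea.
- Weighting moments to balance variance against worst-case bias follows Armstrong and Kolesár (2021).
- That a generic signal is nearly orthogonal to confounding is used by Kolesár et al. (2015) and Janzing and Schölkopf (2018). We formalize "generic" by random perturbation, as in Spielman and Teng (2004).
- Our lower bounds combine the hidden coefficients of Cai and Guo (2017) with the hidden covariance spikes of sparse principal component analysis (Berthet and Rigollet, 2013; Ding et al., 2024). Xie and Huang (2026) study computational barriers for linear functionals with independent data.

To our knowledge, the thresholds below are new, as is the interval that attains them without assuming any temporal structure for the controls.

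### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Throughout,
$$N=nK,\qquad \rho=\sqrt{s\log p/N}.$$
Limits are taken as $n\to\infty$. The positive constants $c,C$ may change between lines. They depend only on the fixed quantities $M,\nu,\delta$ introduced below and, in Section 4, on $\sigma$.

### 1.3 Contribution

Under the assumptions of Section 2.3, we obtain the following.

1. We construct an interval that is valid for every design in the model and selects its own working matrix (Theorem 2.1).
2. We prove a lower bound of order $N^{-1/2}+\rho^3$ at every interior parameter (Theorem 2.2).
3. For fixed $K$ and known temporal structure, we find the exact efficiency bound when $\sqrt n\ll s\log p\ll n$ (Theorem 3.1).
4. For $\log^3p\le K\le\sqrt n$, we find the optimal length at the worst control design when the exposure covariance is randomly perturbed (Theorem 4.1).
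5. We show that low-degree polynomials remain subject to the square-root barrier (Theorem 5.1).

The same interval attains every length in the following table.

| Design | Optimal length | Length is $O(N^{-1/2})$ iff $s\log p\lesssim$ |
|---|---|---|
| Separable, including $K=1$ | $N^{-1/2}+\rho^2$ | $\sqrt N$ |
| A working matrix annihilates the controls but not the exposure | $N^{-1/2}+\rho^3$ | $N^{2/3}$ |
| Worst controls, perturbed exposure variances | $N^{-1/2}+\rho^3+\rho^2\sqrt{\log p/K}$ | $\sqrt{NK/\log p}$ |
| Worst controls, perturbed exposure covariance | $N^{-1/2}+\rho^3+\rho^2\sqrt{\log p}/K$ | $\min\{N^{2/3},K\sqrt{N/\log p}\}$ |

## 2 Set-Up

### 2.1 Data and Model

We observe $n$ independent, identically distributed clusters. Cluster $i$ has outcomes $Y_i\in\mathbb R^K$, an exposure $D_i\in\mathbb R^K$, and controls $Z_i\in\mathbb R^{K\times p}$ with rows $Z_{it}^T$. They satisfy
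$$Y_i=\beta D_i+Z_i\alpha+\varepsilon_i,\qquad D_i=Z_i\gamma+\eta_i,\tag{2.1}$$
where $\operatorname{vec}Z_i\sim N(0,\Gamma)$, $\eta_i\sim N(0,\Omega)$ and $\varepsilon_i\sim N(0,V)$ are independent. The target is $\beta$. All other parameters are unknown, and the three covariances are unstructured.

The regression of $Y_i$ on $Z_i$ has coefficient $\pi=\alpha+\beta\gamma$. For $u,v\in\mathbb R^p$, define the temporal cross-covariance
$$\Psi(u,v)=\mathbb E[(Z_iu)(Z_iv)^T]\in\mathbb R^{K\times K}.$$
Its entries are $u^T\Gamma_{tt'}v$, where $\Gamma_{tt'}=\mathbb E[Z_{it}Z_{it'}^T]$.

### 2.2 Method of Inference

#### 2.2.1 GEE with a General Working Matrix

Given initial estimates, form the residuals $\hat\eta_i=D_i-Z_i\hat\gamma$ and $\hat y_i=Y_i-Z_i\hat\pi$. The projected estimating equation with working matrix $W$ is
$$\sum_i\hat\eta_i^TW(\hat y_i-T\hat\eta_i)=0.\tag{2.2}$$
In standard GEE, $W$ is an inverse covariance. We allow any $K\times K$ matrix.

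Put $a_1=\gamma-\hat\gamma$ and $a_2=\alpha-\hat\pi+\beta\hat\gamma$. Then $\hat\eta_i=\eta_i+Z_ia_1$ and $\hat y_i-\beta\hat\eta_i=\varepsilon_i+Z_ia_2$. For a cluster independent of the initial estimates, conditionally on them,
$$\mathbb E[\hat\eta_i^TW(\hat y_i-\beta\hat\eta_i)]=\langle W,\Psi(a_1,a_2)\rangle.\tag{2.3}$$

Let $\mathbb S$ be the set of $4s$-sparse unit vectors. The signal, bias factor and error level of $W$ are
$$J(W)=\frac{\langle W,\Omega\rangle}{K},\qquad h(W)=\max_{u,v\in\mathbb S}\frac{|\langle W,\Psi(u,v)\rangle|}{K},\qquad \ell(W)=N^{-1/2}+\rho^3+\rho^2h(W).$$
The term $\rho^3$ is the cost of estimating $h(W)$.

#### 2.2.2 Selecting the Working Matrix in High Dimensions

Split the clusters into three folds of nearly equal size. Let $\mathbb P_j$ denote the average over fold $j$, divided by $K$.

*Step 1.* On fold 1, compute the Dantzig selector (Candès and Tao, 2007)
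$$\arg\min\|g\|_1\quad\text{subject to}\quad\|\mathbb P_1[Z^T(D-Zg)]\|_\infty\le A_0\sqrt{\log p/N}.$$
Keep its $s$ largest entries in absolute value to obtain $\hat\gamma$. Obtain $\hat\pi$ in the same way from $Y$, keeping $2s$ entries.

*Step 2.* Let $\hat J_j(W)=\mathbb P_j[\hat\eta^TW\hat\eta]$. Define $\hat\ell$ by replacing $h$ in $\ell$ with
$$\hat h(W)=\max_{u,v\in\mathbb S}|\mathbb P_2[(Zu)^TWZv]|.$$
Let $\hat W$ minimize $\hat\ell(W)/\hat J_2(W)$ subject to $\|W\|\le1$ and $\hat J_2(W)\ge n^{-1/5}$. If no matrix is feasible, take $\hat W=I$.

*Step 3.* Let $\hat T$ solve (2.2) on fold 3 with $W=\hat W$. Report
$$\widehat{\mathrm{CI}}=\hat T\pm A_1\,\hat\ell(\hat W)/|\hat J_3(\hat W)|,\tag{2.4}$$
or the whole line if the denominator vanishes.

### 2.3 Main Theoretical Results

**Assumption 1 (A1).** For a fixed $M\ge4$, the eigenvalues of $\Gamma,\Omega,V$ lie in $[1/M,M]$, $|\beta|\le M$, and $\|\alpha\|_0,\|\gamma\|_0\le s$. The bounds $M$ and $s$ are known.

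**Assumption 2 (A2).** $K\le\sqrt n$, $p\ge n$ and $\rho\to0$.

**Assumption 3 (A3).** $8\le s\le p^{1/2-\nu}$ for a fixed $\nu>0$.

Let $\mathcal P$ be the set of laws (2.1) satisfying A1. A law is *interior* if it satisfies A1 with $M/2$ and $s/4$ in place of $M$ and $s$. Fix $\delta\in(0,1/4)$. An interval is *honest* if
$$\liminf_n\inf_{P\in\mathcal P}P(\beta\in\mathrm{CI})\ge1-\delta.$$
We write $\operatorname{len}_P(\mathrm{CI})$ for its median length under $P$.

**Remark 1 (Discussion of Assumptions).** The exposure equation in (2.1) says that the projection vector of the de-sparsified GEE is proportional to $(1,-\gamma)$ for every working covariance. This is stronger than sparsity of that vector for one working covariance, and our upper bounds rely on it. Unlike Huey (2025), we do not bound the $\ell_1$-norm of this vector. A3 is used only for lower bounds.

Define the oracle length
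$$L(P)=\min\{\ell(W)/J(W):\ \|W\|\le1,\ J(W)\ge2n^{-1/5}\}.$$
It depends on $P$ only through $(\Gamma,\Omega)$.

**Theorem 2.1.** *Under A1 and A2, there are constants $A_0,A_1$ for which the interval (2.4) is honest. Its length is at most $CL(P)$ with probability $1-o(1)$, uniformly over $P\in\mathcal P$.*

All proofs are in the appendices. Taking $W=I$ gives $L(P)\le C(N^{-1/2}+\rho^2)$ at every design. No positive semidefinite $W$ improves this order, because $h(W)\ge J(W)/M^2$ for such $W$.

**Theorem 2.2.** *Assume A1–A3 and let $\mathrm{CI}$ be any honest interval. For all large $n$ and every interior $P$:*

*(a) $\operatorname{len}_P(\mathrm{CI})\ge c(N^{-1/2}+\rho^3)$.*

*(b) If the design is separable, meaning $\Gamma=\Sigma\otimes\Omega$ for some $\Sigma$, then $\operatorname{len}_P(\mathrm{CI})\ge c(N^{-1/2}+\rho^2)$.*

Part (b) is the bound of Cai and Guo (2017) in longitudinal form. It covers $K=1$, and also matrix normal covariates such as those simulated by Huey (2025). Part (a) is attained as soon as the controls can be annihilated.

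**Corollary 2.3.** *Assume A1–A3. Consider interior laws for which some $W$ has $\|W\|\le1$, $h(W)=0$ and $J(W)$ bounded away from zero. At these laws the optimal length of an honest interval has order $N^{-1/2}+\rho^3$, and (2.4) attains it.*

For example, suppose that $\operatorname{Cov}(Z_{it})$ does not depend on $t$, and let $\bar\omega=\operatorname{tr}\Omega/K$. Then $W=\operatorname{diag}(\Omega_{tt}-\bar\omega)/M$ has
$$h(W)=0,\qquad J(W)=(MK)^{-1}\sum_t(\Omega_{tt}-\bar\omega)^2.$$
Two visits with different exposure variances therefore move the threshold from $n^{1/2}$ to $n^{2/3}$. The analyst need not know that this structure is present, and coverage holds when it is absent.

## 3 Efficiency Beyond Square-Root Sparsity

If the temporal structure of the controls is known, $h(W)$ need not be estimated. The term $\rho^3$ then disappears, and exact constants are available.

### 3.1 The Information Bound

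Fix $K$. Let $\mathcal L\subset\mathbb R^{K\times K}$ be a known linear space, closed under transposition. Assume it contains a symmetric $U$ with eigenvalues in $[2/M,M/2]$. Let $\mathcal P_{\mathcal L}$ consist of the laws in $\mathcal P$ with $\Psi(u,v)\in\mathcal L$ for all $u,v$. Stationary controls correspond to Toeplitz matrices, exchangeable controls to $\operatorname{span}(I,\mathbf 1\mathbf 1^T)$, and finite memory to banded matrices.

Define
$$\mathcal I=\min_{B\in\mathcal L}\|\Omega^{-1/2}(\Omega-B)V^{-1/2}\|_F^2,\qquad W_*=\Omega^{-1}(\Omega-B_*)V^{-1},\tag{3.1}$$
where $B_*$ is the minimizer. The normal equations give
$$W_*\perp\mathcal L,\qquad\langle W_*,\Omega\rangle=\operatorname{Var}(\eta_i^TW_*\varepsilon_i)=\mathcal I.\tag{3.2}$$

### 3.2 An Efficient Estimator

Split the sample in half. On one half, carry out Step 1 and let $\check\beta$ solve (2.2) with $W=I$. Estimate $\Omega$ and $V$ by the second moments of $\hat\eta_i$ and $\hat y_i-\check\beta\hat\eta_i$, and substitute them in (3.1). Solve (2.2) on the other half with the resulting working matrix. Exchange the halves and average the two solutions to obtain $\tilde T$. This requires only linear programs and least squares.

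**Theorem 3.1.** *Assume A1 and A2, with $K$ fixed. Fix $(\beta_0,\Omega,V)$ satisfying the interior bounds.*

*(a) Suppose $\Omega\notin\mathcal L$. Along any sequence in $\mathcal P_{\mathcal L}$ whose residual covariances converge to $(\Omega,V)$,*
$$\sqrt n(\tilde T-\beta)\overset d\to N(0,1/\mathcal I),$$
*and the plug-in estimate of $\mathcal I$ is consistent.*

*(b) Assume also A3 and $s\log p/\sqrt n\to\infty$. Let $\mathcal P_n(H)$ consist of the laws in $\mathcal P_{\mathcal L}$ whose coefficient and residual covariances are within $H/\sqrt n$ of $(\beta_0,\Omega,V)$. For any estimator $T$ and any bounded, continuous loss $w\ge0$ that is a nondecreasing function of $|x|$,*
$$\lim_{H\to\infty}\liminf_n\sup_{P\in\mathcal P_n(H)}\mathbb E_P\,w\big(\sqrt n(T-\beta)\big)\ \ge\ \mathbb E\,w\big(N(0,1/\mathcal I)\big).$$
*If $\Omega\in\mathcal L$, the right side is to be read as $\sup w$.*

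Thus, for $\sqrt n\ll s\log p\ll n$, uniform root-$n$ estimation near $(\Omega,V)$ is possible exactly when $\Omega\notin\mathcal L$. The supremum in (b) ranges over the control designs allowed by $\mathcal L$.

**Remark 2 (Size of the Loss).** Under square-root sparsity, the efficient variance in Huey (2025) is $1/\operatorname{tr}(V^{-1}\Omega)$, attained with $W=V^{-1}$. Beyond that regime it is multiplied by $1/\sin^2\phi$, where $\phi$ is the angle between $\Omega$ and $\mathcal L$ in the norm of (3.1). For stationary controls with $K=2$, $V=I$ and $\Omega=\operatorname{diag}(\omega_1,\omega_2)$, the information falls from $\omega_1+\omega_2$ to $(\omega_1-\omega_2)^2/(\omega_1+\omega_2)$.

## 4 Extension to Long Clusters and Arbitrary Controls

For an arbitrary $\Gamma$, there may be no nonzero $W$ with $h(W)=0$. When $K$ is large, however, a typical exposure covariance has a component that is nearly orthogonal to every $\Psi(u,v)$.

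Fix any small $\sigma>0$. Let $\Omega_0$ have eigenvalues in $[2/M+\sigma,M/2-\sigma]$, and put
$$\Omega=\Omega_0+\sigma G.$$
We consider two laws for $G$, indexed by the order $d$ of the number of free entries.

- *Perturbed variances*, $d=K$. The matrix $G$ is diagonal with independent uniform signs.
- *Perturbed covariance*, $d=K^2$. The matrix $G$ is symmetric, with independent entries $\pm1/(10\sqrt K)$ of uniform sign on and above the diagonal.

The matrix $G$ is drawn once and shared by all clusters. The procedure knows neither $G$ nor $\Omega_0$, and honesty is still required over all of $\mathcal P$. Put
$$R_d=N^{-1/2}+\rho^3+\rho^2\sqrt{\log p/d}.$$

**Theorem 4.1.** *Assume A1–A3 and $K\ge\log^3p$.*

*(a) For every $\Gamma$ and $\Omega_0$, with probability $1-o(1)$ over $G$, we have $L(P)\le CR_d$. The $o(1)$ is uniform in $\Gamma$ and $\Omega_0$.*

*(b) For every $\Omega_0$ there is a $\Gamma$, with eigenvalues in $[1/2,3/2]$ and not depending on $G$, with the following property. With probability $1-o(1)$ over $G$, any given honest interval has $\operatorname{len}_P(\mathrm{CI})\ge cR_d$ at every interior $P$ with design $(\Gamma,\Omega)$.*

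If $d=K^2$ and $K^5\ge n\log^3p$, the last term of $R_d$ is at most $\rho^2N^{-1/6}\le\rho^3+N^{-1/2}$. Theorems 2.1, 2.2(a) and 4.1(a) then give the following.

**Corollary 4.2.** *Assume A1–A3 and $K\ge\max\{\log^3p,(n\log^3p)^{1/5}\}$, and take $d=K^2$. For every interior control design, with probability $1-o(1)$ over $G$, the optimal length at interior laws has order $N^{-1/2}+\rho^3$. It is $O(N^{-1/2})$ if and only if $s\log p=O\big((nK)^{2/3}\big)$.*

## 5 Tuning and Computation

The constants $A_0$ and $A_1$ depend only on $M$ and $\delta$. We have not optimized them. The main computational cost is $\hat h$, which requires a search over sparse supports. The next result indicates that this difficulty belongs to the problem itself.

**Theorem 5.1.** *Assume A1–A3. For every interior $P$ there is a mixture $\bar Q$ of $n$-sample laws from $\mathcal P$, each with coefficient at least $\beta(P)+c\rho^2$, such that*
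$$|\mathbb E_{\bar Q}f-\mathbb E_Pf|\le o(1)\sqrt{\operatorname{Var}_Pf}$$
*uniformly over polynomials $f$ in the data of degree at most $cs^2/N$.*

An honest interval of length $o(\rho^2)$ at $P$ would distinguish $P$ from $\bar Q$. When $s\ge N^{1/2+\epsilon}$, polynomials of degree up to $cN^{2\epsilon}$ cannot do so in the sense displayed. This is the usual low-degree evidence for computational hardness (Kunisky et al., 2019). It is not a proof against all algorithms.

**Remark 3 (Known Control Covariance).** If $\Gamma$ is known, replace both $\ell$ and $\hat\ell$ by
$$N^{-1/2}+\rho^2K^{-1}\|\mathbb E[Z^TWZ]\|.$$
Step 2 can then be solved to within a factor of two by bisection over semidefinite programs. The proofs of Theorems 2.1 and 4.1(a) apply unchanged. They give a polynomial-time interval, honest over laws with that $\Gamma$, of typical length $O(N^{-1/2}+\rho^2\sqrt{\log p/d})$. Knowing $\Gamma$ does not help at separable designs, since the proof of Theorem 2.2(b) leaves $\Gamma$ fixed.

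## 6 Discussion

In this model, the square-root sparsity condition reflects a coincidence between the temporal behavior of the exposure and that of the controls. The coincidence is automatic with one visit and is built into matrix normal designs. When it fails, the working matrix affects the rate of inference as well as the variance, and the useful matrices are not inverse covariances.

Our results are restricted to Gaussian linear models with well-conditioned covariances and a time-constant exposure regression. They are asymptotic, and we report no numerical study. Binary outcomes are not covered, because curvature of the link adds a term to (2.3). Clusters larger than $\sqrt n$ also remain open.

## Appendix A: Proofs

We use two facts repeatedly. First, let $\Theta$ be a symmetric $Kp\times Kp$ matrix with $\|\Theta\|\le M$, and let $\Theta_{tt'}$ be its $p\times p$ blocks indexed by visits. Since $\sum_{t'}\Theta_{tt'}\Theta_{tt'}^T=(\Theta^2)_{tt}$,
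$$\sum_{t,t'}\Theta_{tt'}\Theta_{tt'}^T=\sum_{t,t'}\Theta_{tt'}^T\Theta_{tt'}\preceq KM^2I.\tag{A.1}$$

Second, let $X=\sum_j\pm A_j$ have independent uniform signs and fixed symmetric $m\times m$ coefficients. With $\mathsf v=\|\sum_jA_j^2\|$, Theorem 4.1.1 of Tropp (2015) gives
$$\Pr(\|X\|\ge x)\le2m\,e^{-x^2/(2\mathsf v)},\qquad\mathbb E\|X\|\le\sqrt{2\mathsf v\log(2m)}.\tag{A.2}$$

### A.1 Proof of Theorem 2.1

Work on the events of Lemma B.2. Part (i) gives $|\hat h-h|\le C(\rho+N^{-1/6})$ uniformly over $\|W\|\le1$. Since $\rho^2N^{-1/6}\le\rho^3+N^{-1/2}$, it follows that
$$c\,\ell(W)\le\hat\ell(W)\le C\ell(W).\tag{A.3}$$

*Coverage.* Condition on the first two folds, and assume (A.3) and Lemma B.2(ii), which depend only on those folds. We have
$$\hat J_3(\hat W)(\hat T-\beta)=\mathbb P_3[(\eta+Za_1)^T\hat W(\varepsilon+Za_2)].$$
By (2.3), the conditional mean is at most $C\rho^2h(\hat W)$ in absolute value. By Lemma B.1 with $x=\log(2/\delta)$, the deviation from the mean is at most $CN^{-1/2}$ with probability at least $1-\delta$. By (A.3), the sum of these bounds is at most $A_1\hat\ell(\hat W)$ for a large enough constant $A_1$.

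*Length.* Let $W$ attain $L(P)$. Since $L(P)\le C(N^{-1/2}+\rho^2)\to0$ and $J(W)\ge2n^{-1/5}$, we have $\ell(W)+n^{-1/4}=o(J(W))$. Lemma B.2(iii) gives $\hat J_2(W)=(1+o(1))J(W)$. Hence $W$ is feasible in Step 2, and
$$\hat\ell(\hat W)/\hat J_2(\hat W)\le CL(P).$$
This inequality, (A.3) and the constraint in Step 2 imply $\ell(\hat W)+n^{-1/4}=o(\hat J_2(\hat W))$. Applying Lemma B.2(iii) on folds 2 and 3 gives $\hat J_3(\hat W)=(1+o(1))\hat J_2(\hat W)$. The length bound follows. ∎

### A.2 Proofs of Theorems 2.2 and 5.1

Fix an interior $P$. Replace $(D,Y)$ by $(D-Z\gamma,\ Y-\beta D-Z\alpha)$, using the parameters of $P$. This invertible linear map preserves polynomial degree. After it, the three variables are independent under $P$, and coefficients are measured relative to $\beta$.

**The parametric term.** The alternative $Y=bD+\varepsilon$ lies in $\mathcal P$ for small $b$. Its $n$-sample Kullback–Leibler divergence from $P$ is $nb^2\operatorname{tr}(V^{-1}\Omega)/2\le Nb^2M^2/2$. Take $b=cN^{-1/2}$ with $c$ small. By Pinsker's inequality and $\delta<1/4$, an honest interval contains both $0$ and $b$ with $P$-probability above $1/2$. This gives the term $N^{-1/2}$ in every length bound.

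**A family of alternatives.** Take integers $k\le s/4$ and $q\ge kp^\nu$. A *spike vector* is $k^{-1/2}\sum_{j\le k}\pm e_{l_j}$, where the $l_j$ are uniform on $k$ disjoint sets of $q$ indices. All positions and signs are independent, and the signs are uniform. Let $u,v$ be spike vectors, possibly dependent and possibly built on different sets.

Put $F_u=u\otimes I_K$ and $F=[F_u,F_v]$, so that $\Psi(u,v)=F_u^T\Gamma F_v$. Let $\mathcal E$ be an event for $(u,v)$ of probability at least $1/2$. On $\mathcal E$, let $\Phi=\Phi(u,v)$ be a $K\times K$ matrix with $\|\Phi\|\le\kappa$. Let $S$ be a nonrandom $2K\times2K$ covariance with eigenvalues in $[1/M,M]$.

Define $Q_{u,v}$ as the centered Gaussian law of $(\operatorname{vec}Z,D,Y)$ with covariance
$$\begin{pmatrix}\Gamma'&\tau\Gamma'F\\ \tau F^T\Gamma'&S\end{pmatrix},\qquad\Gamma'=\Gamma+F_u\Phi F_v^T+F_v\Phi^TF_u^T.\tag{A.4}$$
Let $\bar Q$ be the mixture of $Q_{u,v}^n$ given $\mathcal E$, and let $Q_0=N(0,\Gamma)\otimes N(0,S)$. Lemma B.3 compares $\bar Q$ with $Q_0^n$. Unless stated otherwise we take $S=\operatorname{diag}(\Omega,V)$, so that $Q_0=P$. We also take $\tau^2=c_0k\log p/N$, with $c_0$ from that lemma.

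Under $Q_{u,v}$, the conditional mean of $(D,Y)$ given $Z$ is $\tau(Zu,Zv)$, and the conditional covariance is $S-\tau^2F^T\Gamma'F$. Write $\Psi'$ for the cross-covariances under $\Gamma'$. Suppose that
$$S_{12}-\tau^2\Psi'(u,v)=b\,\Omega',\qquad\text{where }\Omega'=S_{11}-\tau^2\Psi'(u,u).\tag{A.5}$$
Then $Y-bD-\tau Z(v-bu)$ is independent of $(Z,D)$, so $Q_{u,v}$ has the form (2.1). In the original coordinates its coefficients are
$$\beta+b,\qquad\gamma+\tau u,\qquad\alpha-b\gamma+\tau(v-bu).$$
Both vectors are $s$-sparse. In each application $b=O(\tau^2)$, the residual covariances change by $O(\tau^2)$, and $\|\Gamma'-\Gamma\|\le1/M$. Hence $Q_{u,v}\in\mathcal P$ for large $n$.

Suppose further that $b\ge b_0>0$ on $\mathcal E$ and that $\chi^2(\bar Q,P^n)\to0$. An honest interval then contains both $0$ and a point of $[b_0,\infty)$ with $P$-probability at least $1-2\delta-o(1)$. Therefore
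$$\operatorname{len}_P(\mathrm{CI})\ge b_0.\tag{A.6}$$

**Arbitrary designs.** Take $k=\lfloor s/4\rfloor$ and $q=\lfloor p/(2k)\rfloor$. Then $q\ge kp^\nu$ by A3, and $\tau\asymp\rho$. Let $u$ and $v$ be independent and built on disjoint index sets. The random signs cancel cross terms, so
$$\mathbb E\|\Psi(u,v)\|_F^2\le(kq)^{-2}\|\Gamma\|_F^2\le CK/p.$$
If $K/p=o(\kappa^2)$, the event $\mathcal E=\{\|\Psi(u,v)\|\le\kappa/2\}$ has probability tending to one. On it, set
$$b=\frac{\kappa\tau^2}{2M},\qquad\Phi=-\Psi(u,v)-\frac{\kappa}{2M}\{\Omega-\tau^2\Psi(u,u)\}.$$
Then $\|\Phi\|\le\kappa$. Since $u$ and $v$ are orthonormal, $\Psi'(u,u)=\Psi(u,u)$ and $\Psi'(u,v)=\Psi(u,v)+\Phi$. Thus (A.5) holds.

For Theorem 2.2(a), we may assume $\rho^3\ge N^{-1/2}$. Take $\kappa=\tau$. As $K\le N^{1/3}$, we have $K/\rho^2\le N^{2/3}\le s\log p=o(p)$, as required. Lemma B.3(a) and (A.6) give the bound $\tau^3/(2M)$.

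For Theorem 5.1, take $\kappa=c_0$. Here $K/p\to0$ by A2, and $b\asymp\rho^2$. Lemma B.3(b) and the Cauchy–Schwarz inequality give the claim.

**Separable designs.** With the same $k$ and $q$, take $v=-u$ and $\Phi=0$. Then $\Psi(u,u)=x\Omega$, where $x=u^T\Sigma u\in[M^{-2},M^2]$. Equation (A.5) holds with $b=\tau^2x/(1-\tau^2x)\ge\tau^2/M^2$. Lemma B.3(a) and (A.6) give Theorem 2.2(b). ∎

### A.3 Proof of Theorem 3.1

(a) Lemma B.2(i) and (ii) apply equally to halves of the sample. On the training half, the averages of $\|Z_ia_1\|^2$ and $\|Z_ia_2\|^2$ are therefore $O_P(\rho^2)$. It follows that $\check\beta$ and the two covariance estimates are consistent. By continuity, so are the plug-in versions of $\mathcal I$ and $W_*$.

The plug-in matrix $\tilde W$ is exactly orthogonal to $\mathcal L$, by its own normal equations. On the other half, (2.3) shows that $\hat\eta_i^T\tilde W(\hat y_i-\beta\hat\eta_i)$ has conditional mean zero. It differs from $\eta_i^TW_*\varepsilon_i$ by $o_P(1)$ in conditional $L^2$. The average of $\hat\eta_i^T\tilde W\hat\eta_i$ tends to $\mathcal I$. Averaging the two solutions,
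$$\sqrt n(\tilde T-\beta)=\frac1{\mathcal I\sqrt n}\sum_{i=1}^n\eta_i^TW_*\varepsilon_i+o_P(1).$$
The summands have bounded fourth moments. Lyapunov's theorem and (3.2) give the limit.

(b) Replacing $Y$ by $Y-\beta_0D$, we measure coefficients relative to $\beta_0$. Take $k$ and $q$ as in Section A.2. Let the controls include $k$ groups of $q$ independent pairs, each pair having covariance
$$\begin{pmatrix}U&c_1B_*\\c_1B_*^T&U\end{pmatrix}.$$
Let the remaining controls be independent with covariance $U$. For a small fixed $c_1>0$, this design is allowed in $\mathcal P_{\mathcal L}$.

Fix $t\in\mathbb R$, and put $b=t/\sqrt n$ and $\tau^2=|b|/c_1$. Choose one pair and one sign uniformly in each group. Let $u$ use the first members of the chosen pairs and $v$ the second members, with the same signs. If $t>0$, replace $v$ by $-v$. Then $\Psi(u,u)=U$ and $\tau^2\Psi(u,v)=-bB_*$.

In (A.4), take $\Phi=0$ and
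$$S_{11}=\Omega,\qquad S_{22}=V,\qquad S_{12}=b(\Omega-\tau^2U-B_*).$$
Equation (A.5) holds. Every $Q_{u,v}$ has coefficient $b$ and lies in $\mathcal P_n(H)$ for a fixed $H$ depending on $t$. Since $s\log p\gg\sqrt n$, Lemma B.3(a) applies. Removing the $O(1/n)$ term $b\tau^2U$ from $S_{12}$ changes $Q_0^n$ by $O(1/n)$ in Kullback–Leibler divergence.

Thus, up to $o(1)$ in total variation, the mixture consists of independent controls with a law free of $t$, together with $n$ draws from
$$N\left(0,\begin{pmatrix}\Omega&b(\Omega-B_*)\\b(\Omega-B_*)^T&V\end{pmatrix}\right).$$
The controls serve only as external randomization. This smooth family has Fisher information $\mathcal I$ at $b=0$.

If $\mathcal I>0$, apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). It states that the supremum, over finite sets of values of $t$, of the lower limit of the maximum risk is at least $\mathbb Ew(N(0,1/\mathcal I))$. As $w$ is bounded, the bound transfers to the mixtures and hence to $\mathcal P_n(H)$.

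If $\mathcal I=0$, the family does not depend on $t$. Using $m$ values of $t$ spaced $2x$ apart gives a limiting maximum risk of at least $(1-1/m)w(x)$. Let $m,x\to\infty$. ∎

### A.4 Proof of Theorem 4.1

In both cases,
$$\Pr(\|G\|>1)\le e^{-2K}.\tag{A.7}$$
This is trivial for $d=K$. For $d=K^2$, Hoeffding's inequality gives $\Pr(|x^TGx|>1/2)\le2e^{-25K/4}$ for each unit $x$. A $1/4$-net of size $9^K$ then gives (A.7). Also, the squared entries of $G$ are at most $K/d$, and $K/100\le\|G\|_F^2\le K$.

(a) Take $W=G$. The matrix $\mathbb E[Z^TGZ]=\sum_{t,t'}G_{tt'}\Gamma_{tt'}$ is a series with independent signs. For any square $A$, we have $(A+A^T)^2\preceq2(AA^T+A^TA)$. With (A.1), this bounds the variance parameter by $\mathsf v\le2M^2K^2/d$. By (A.2), with probability at least $1-2/p$,
$$h(G)\le K^{-1}\|\mathbb E[Z^TGZ]\|\le C\sqrt{\log p/d}.$$

Next, $J(G)=\sigma\|G\|_F^2/K+\langle G,\Omega_0\rangle/K$. The second term has mean zero and variance at most $2M^2/d$. Hence $J(G)\ge\sigma/200$ with probability $1-o(1)$. Together with (A.7), this gives $L(P)\le CR_d$.

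(b) By Theorem 2.2(a), only the last term of $R_d$ needs proof, and we may assume that it exceeds $N^{-1/2}$. Thus
$$s^2\log^3p\ge Nd.\tag{A.8}$$
We build a design containing many temporal patterns, so that for most $G$ some average of them is nearly proportional to $\Omega$.

*Selecting patterns.* Put $k_0=\lfloor s/8\rfloor$, $k=2k_0$, $m=\lfloor p^{\nu/2}\rfloor$ and $q=\lceil kp^\nu\rceil$. Draw independent copies $G_{ji}$ of $G$, for $j\le k_0$ and $i\le m$. Let $d'\in[d/2,d]$ be the number of free signs in $G$. For each $j$, let $G_j^*$ be the first of the $G_{ji}$ having the largest number of free signs in agreement with $G$.

Given $G$, the $G_j^*$ are independent. By symmetry among the free entries,
$$\mathbb E[G_j^*\mid G]=\mu G,\qquad\mu=\frac1{d'}\mathbb E\max_{i\le m}X_i,$$
where the $X_i$ are independent sums of $d'$ uniform signs.

To bound $\mu$, split the signs into $r=\lfloor(\log m)/3\rfloor$ groups, each of size at least $d'/(2r)$. By the Paley–Zygmund inequality and symmetry, a group sum is at least half the square root of its size with probability at least $3/32>e^{-3}$. Hence $\Pr(X_1\ge\sqrt{rd'/8})\ge1/m$, and the maximum reaches this level with probability above $1/2$. Its negative part has mean at most $\sqrt{d'}$. Since $r\asymp\log p\to\infty$,
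$$\mu\ge c\sqrt{\log p/d}.\tag{A.9}$$

Let $\Delta=k_0^{-1}\sum_jG_j^*-\mu G$. By (A.7), $\mathbb E\|G_j^*\|^2\le1+Kme^{-2K}\le2$. Symmetrization and (A.2) give $\mathbb E\|\Delta\|\le C\sqrt{\log(2K)/s}$. With $\tau^2=c_0k\log p/N$, condition (A.8) yields
$$\frac{(\mathbb E\|\Delta\|)^2}{\tau^2}\le\frac{C\log^2p\,\log(2K)}{d}\le\frac{C\log(2K)}{K^{1/3}}\to0.$$
Moreover, all $k_0m\le p$ matrices $G_{ji}$ have norm at most one with probability $1-o(1)$. By Fubini's theorem we can fix such a realization for which $\|\Delta\|\le\tau$ with probability $1-o(1)$ over $G$.

*The design.* Say that a pair of controls has pattern $B$ if its covariance is
$$\begin{pmatrix}I&-B/(2M)\\-B/(2M)&I\end{pmatrix}.$$
For each $(j,i)$, include a group of $q$ pairs with pattern $\sigma G_{ji}$. Include also $k_0$ groups of $q$ pairs with pattern $\mu\Omega_0$. This uses $2k_0(m+1)q\le Cp^{1-\nu/2}$ controls. Let the pairs be independent, and let the remaining controls be independent and standard normal. The resulting $\Gamma$ has eigenvalues in $[1/2,3/2]$ and does not depend on $G$.

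*The alternatives.* Fix $G$ with $\|G\|\le1$ and $\|\Delta\|\le\tau$. Use the $k_0$ selected groups and the $k_0$ groups with pattern $\mu\Omega_0$. Choose a pair and a sign uniformly in each. Let $u$ use the first members and $v$ the second. Then $u\perp v$, $\Psi(u,u)=I$ and
$$\Psi(u,v)=-\frac{\mu\Omega+\sigma\Delta}{4M}.$$
Equation (A.5) holds with
$$b=\frac{\mu\tau^2}{4M},\qquad\Phi=\frac{\sigma\Delta+\mu\tau^2I}{4M},$$
and $\|\Phi\|\le\tau$. Lemma B.3(a), (A.6) and (A.9) complete the proof. ∎

## Appendix B: Proofs of Supporting Lemmas

All lemmas assume A1 and A2.

### B.1 Lemmas for the Upper Bounds

**Lemma B.1 (Concentration).** *Let $(g_i,g_i')$ be independent copies of a centered Gaussian vector in $\mathbb R^{2K}$ whose covariance has bounded norm. For $\|W\|\le1$ and $0<x\le N$,*
$$\Pr\Big(\big|\mathbb P_j[g^TWg']-K^{-1}\mathbb E[g^TWg']\big|>C\sqrt{x/N}\Big)\le2e^{-x}.$$

*Proof.* The unnormalized sum is a quadratic form in standard normal variables, with a matrix $A$ satisfying $\|A\|\le C$ and $\|A\|_F\le C\sqrt N$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds its deviation by $C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$. ∎

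**Lemma B.2 (Uniform Rates).** *For large enough $A_0$, the following hold with probability $1-o(1)$, uniformly over $\mathcal P$.*

*(i) On each fold, for all $\|W\|\le1$ and $u,v\in\mathbb S$,*
$$\big|\mathbb P_j[(Zu)^TWZv]-K^{-1}\langle W,\Psi(u,v)\rangle\big|\le C(\rho+N^{-1/6}).$$

*(ii) The vectors $a_1,a_2$ are $4s$-sparse and have norm at most $C\rho$.*

*(iii) For $j=2,3$ and all $\|W\|\le1$, we have $|\hat J_j(W)-J(W)|\le C\{\ell(W)+n^{-1/4}\}$.*

*Proof.* (i) The deviation is trilinear in $(W,u,v)$. For each pair of supports, its supremum is at most four times its maximum over $1/4$-nets. The nets have at most $9^{K^2}(9p)^{8s}$ points in total. Apply Lemma B.1 with $x=C(K^2+s\log p)$, and use $K\le N^{1/3}$.

(ii) Lemma B.1 with $W=I$ and a union bound show that $\gamma$ and $\pi$ are feasible in Step 1. The error $e$ of either untruncated selector therefore satisfies $\|e\|_1\le2\sqrt{2s}\|e\|$, and
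$$\mathbb P_1\|Ze\|^2\le2A_0\sqrt{\log p/N}\,\|e\|_1\le C\rho\|e\|.$$
Sort the entries of $e$ by magnitude and cut them into blocks of size $2s$. The norms of the blocks sum to at most $\|e\|+\|e\|_1/\sqrt{2s}\le3\|e\|$. By (i), $\mathbb P_1\|Ze\|^2\ge(1/M-o(1))\|e\|^2$. Hence $\|e\|\le C\rho$.

Truncation gives a best sparse approximation, so it at most doubles the error. Finally, $a_2=(\pi-\hat\pi)-\beta a_1$, and the sparsity claims follow from the definitions of $a_1$ and $a_2$.

(iii) Given fold 1, the mean of $\hat J_j(W)$ is $J(W)+K^{-1}\langle W,\Psi(a_1,a_1)\rangle$. By (ii), the second term is at most $C\rho^2h(W)$ in absolute value. Lemma B.1 and a net bound the deviation, uniformly in $W$, by $C\sqrt{(K^2+\log n)/N}\le Cn^{-1/4}$. ∎

### B.2 The Lemma for the Lower Bounds

**Lemma B.3 (Indistinguishability).** *There is $c_0=c_0(M,\nu)\in(0,1/M]$ with the following property. In construction (A.4), suppose $\tau^2\le c_0k\log p/N$ and $\kappa\le c_0$.*

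*(a) If $\kappa\le\tau$, then $\chi^2(\bar Q,Q_0^n)\to0$.*

*(b) In general, the projection of $d\bar Q/dQ_0^n-1$ onto polynomials of degree at most $c_0k^2/N$ tends to zero in $L^2(Q_0^n)$.*

*Both limits are uniform over the choices in the construction.*

*Proof. Step 1: a determinant.* Whiten the data by the covariance of $Q_0$. The covariance of $Q_{u,v}$ becomes $I+\Xi$, where
$$\Xi=\begin{pmatrix}B&0\\0&I\end{pmatrix}\begin{pmatrix}R_1&R_2\\R_2^T&0\end{pmatrix}\begin{pmatrix}B&0\\0&I\end{pmatrix}^T,\qquad B=[\Gamma^{1/2}F,\ \Gamma^{-1/2}F],$$
and
$$\tilde\Phi=\begin{pmatrix}0&\Phi\\\Phi^T&0\end{pmatrix},\qquad R_1=\begin{pmatrix}0&0\\0&\tilde\Phi\end{pmatrix},\qquad R_2=\tau\begin{pmatrix}I\\\tilde\Phi F^TF\end{pmatrix}S^{-1/2}.$$
Thus $\|R_1\|\le\kappa$ and $\|R_2\|\le C\tau$. For small $c_0$ and large $n$, we have $\|\Xi\|\le1/2$.

Let $f_\Xi$ be the $n$-sample likelihood ratio. In this proof, primes denote an independent copy of the construction. A Gaussian integral gives, for $0\le z\le1$,
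$$\mathbb E_{Q_0}[f_{z\Xi}f_{\Xi'}]=\det(I-z\Xi\Xi')^{-n/2}=\exp\Big\{\frac n2\sum_{m\ge1}\frac{z^m}{m}\operatorname{tr}(\Xi\Xi')^m\Big\}.\tag{B.1}$$
The function $f_\Xi$ is even, and the Ornstein–Uhlenbeck operator with correlation $\sqrt z$ maps it to $f_{z\Xi}$. The coefficient of $z^j$ in (B.1) is therefore the inner product of the Hermite components of degree $2j$ of $f_\Xi$ and $f_{\Xi'}$.

*Step 2: reduction to an overlap.* Take a singular value decomposition $B^TB'=O_1\Lambda O_2^T$ of this $4K\times4K$ matrix. Put $\zeta=\|\Lambda\|_F/\sqrt K$, so that $\zeta\le C$. Cyclicity of the trace gives $\operatorname{tr}(\Xi\Xi')^m=\operatorname{tr}(XX')^m$, where
$$X=\begin{pmatrix}\Lambda^{1/2}O_1^TR_1O_1\Lambda^{1/2}&\Lambda^{1/2}O_1^TR_2\\R_2^TO_1\Lambda^{1/2}&0\end{pmatrix}$$
and $X'$ is defined likewise from $O_2,R_1',R_2'$. Both matrices have norm at most $1/2$ for small $c_0$ and large $n$. Their squared Frobenius norms are at most
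$$\kappa^2\|\Lambda\|_F^2+C\tau^2\operatorname{tr}\Lambda\le CK(\kappa^2\zeta^2+\tau^2\zeta).$$
Hence $|\operatorname{tr}(\Xi\Xi')^m|\le4^{1-m}CK(\kappa^2\zeta^2+\tau^2\zeta)$.

Expand (B.1) and bound its coefficients in absolute value. The squared norm of the projection of $d\bar Q/dQ_0^n-1$ onto degrees at most $2r$ is then at most
$$4\,\mathbb E\big[e^{CN\tau^2\zeta}-1\big]+4\sum_{j=1}^r\frac{(CN\kappa^2)^j}{j!}\mathbb E\zeta^{2j}.\tag{B.2}$$
The factor 4 removes the conditioning on $\mathcal E$ in both copies. This is legitimate because $\zeta$ does not involve $\Phi$.

*Step 3: moments of the overlap.* The matrix $B^TB'$ has sixteen $K\times K$ blocks $F_x^T\Theta F_y$, with $x\in\{u,v\}$, $y\in\{u',v'\}$ and $\Theta\in\{\Gamma,I,\Gamma^{-1}\}$. For each block,
$$K^{-1}\|F_x^T\Theta F_y\|_F^2=(x\otimes x)^T\,\mathsf T\,(y\otimes y),\qquad\mathsf T=K^{-1}\sum_{t,t'}(\Theta_{tt'}\otimes I)(I\otimes\Theta_{tt'}).$$
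By (A.1) and the inequality $\|\sum A_jB_j\|^2\le\|\sum A_jA_j^T\|\,\|\sum B_j^TB_j\|$, we have $\|\mathsf T\|\le M^2$. Since $x$ and $y$ are independent, the $j$th moment of the displayed quantity is
$$\langle\mathbb Ex^{\otimes2j},\mathsf T^{\otimes j}\mathbb Ey^{\otimes2j}\rangle\le M^{2j}\|\mathbb Ex^{\otimes2j}\|\,\|\mathbb Ey^{\otimes2j}\|=M^{2j}\,\mathbb E(u^Tu')^{2j}.$$
The last equality holds because all spike vectors have the same law up to a relabeling of coordinates. Minkowski's inequality now gives
$$\mathbb E\zeta^{2j}\le(4M)^{2j}\,\mathbb E(u^Tu')^{2j}.\tag{B.3}$$

The variable $k\,u^Tu'$ is a sum of $k$ independent terms. Each equals $\pm1$ with probability $1/(2q)$ apiece and is zero otherwise. For $0\le\lambda\le(\nu/2)\log p$,
$$\mathbb E\cosh(\lambda k\,u^Tu')\le\exp(ke^\lambda/q)\le\exp(p^{-\nu/2})=1+o(1).\tag{B.4}$$

*Step 4: conclusion.* For small $c_0$, (B.3) and (B.4) give $\mathbb E\cosh(2CN\tau^2\zeta)\to1$. Since $(e^x-1)^2\le2(\cosh2x-1)$ for $x\ge0$, the first term of (B.2) tends to zero.

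If $\kappa\le\tau$, then $\kappa^2\zeta^2\le C\tau^2\zeta$. The second term, with $r=\infty$, is then bounded by an expression of the same form as the first. This proves (a).

For (b), (B.3) and (B.4) with $\lambda=1$ give $\mathbb E\zeta^{2j}\le o(1)(4M/k)^{2j}(2j)!$, uniformly in $j$. For $j\le r$ we have $(2j)!/j!\le(2r)^j$. The second term of (B.2) is therefore at most
$$o(1)\sum_{j\ge1}(CNr/k^2)^j,$$
which tends to zero when $r\le c_0k^2/N$ and $c_0$ is small. ∎
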